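# The price of shrinkage in logistic regression with a categorical predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with one categorical predictor, no estimator of the event probabilities improves uniformly on the mean squared error (MSE) of the maximum likelihood estimator (MLE), although the Gaussian approximation suggests that shrinkage should be free. We determine what it costs when there are $K$ categories with $n\ge2$ observations each. The price of an estimator is its largest relative increase in MSE over the MLE. For fixed $K\ge3$ and $n\to\infty$, the least price of any fixed proper fraction of the James–Stein gain at a given interior point is of exact order
$$(n\log n)^{-1}\,(n\log^2n)^{-(K-2)2^{K-2}}.$$
For $K\le2$ it is bounded away from zero. For fixed $n$ and $K\to\infty$, the least price $\varepsilon$ of a relative gain $\gamma\in(0,1)$, at probabilities bounded away from 0 and 1, satisfies $\log_2\log(1/\varepsilon)=\mu-\sigma\Phi^{-1}(\gamma)+O(\log K)$. Here $\mu$ and $\sigma$ are the mean and standard deviation of the number of categories that contain both outcomes. This second limit is attained by an explicit ridge estimator that tunes the penalty of each category on the other categories. Its price is at most a prescribed $\varepsilon$ in finite samples, and its MSE exceeds that of the best fixed penalty by at most $12+\{1+\log_2\log(1/\varepsilon)\}/n$.

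**KEYWORDS** admissibility, James–Stein estimator, oracle inequality, relative risk, ridge regression, separation

## 1 | INTRODUCTION

For three or more Gaussian means, shrinkage can reduce the mean squared error (MSE) substantially near a target without increasing it anywhere (James & Stein, 1961; Stein, 1956). For independent binomial probabilities this is impossible. The maximum likelihood estimator (MLE) is admissible in every dimension and at every sample size (Johnson, 1971; Olkin & Sobel, 1979), and Stein's phenomenon is absent from products of problems with finite sample spaces in general (Gutmann, 1982). Every improvement must therefore be paid for somewhere in the parameter space. These theorems do not say how much must be paid.

The amount matters for penalized logistic regression, where simulations show that an estimated penalty can do harm (Šinkovec et al., 2021; Van Calster et al., 2020). Blagus and Goeman (2020) studied closed-form ridge estimators for a categorical predictor. They proved that a sufficiently small penalty helps at any given parameter, while every fixed penalty hurts at some parameter. Hence the MLE minimizes the worst-case ratio of the MSE to that of the MLE. They left data-dependent penalties open. In their examples the possible losses far exceeded the gains, and they asked whether the penalty can be estimated reliably at all.

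Existing results answer part of this question. Fienberg and Holland (1973) obtained asymptotic improvements for large multinomial tables. Xie et al. (2016) and Chen and Lei (2026) tuned binomial shrinkage by risk estimation and proved asymptotic optimality, the latter with regret bounds. An additive bound does not control the ratio to the MSE of the MLE, however, because that MSE tends to zero when the events are rare or common. Minimizing the worst case subject to doing well elsewhere is a classical problem (Bickel, 1983; Hodges & Lehmann, 1952), but we know of no result that gives the order of the unavoidable relative loss for several binomial probabilities.

In this paper we find this loss, over all estimators, for $K$ categories of equal size $n$ in the two standard asymptotic regimes.

When $K\ge3$ is fixed and $n$ grows, we obtain the exact order for every gain below the James–Stein gain. It is $n^{-3}(\log n)^{-5}$ for three categories, $n^{-9}(\log n)^{-17}$ for four, and $n^{-25}(\log n)^{-49}$ for five.

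When $n$ is fixed and $K$ grows, a fixed gain at probabilities away from 0 and 1 costs an amount that is doubly exponentially small in $K$. We identify the first two terms of the inner exponent. A ridge estimator with explicit data-dependent penalties attains them and satisfies a finite-sample oracle inequality.

One mechanism lies behind both results. An estimator with a bounded relative loss must equal the MLE when every category contains only one type of outcome. Each further category that contains both outcomes allows a departure from the MLE of roughly the square root of the previous one.

We first define the ridge estimator, and then give a bound that applies to every estimator. The two sharp results follow, together with a consequence for individual categories and a numerical example. All proofs are in the Appendix.

## 2 | MODEL AND ASSUMPTIONS

Consider the logistic model with one coefficient $\theta_k$ for each level $k=1,\dots,K$ of a categorical predictor. The event probabilities are $\pi_k=1/(1+e^{-\theta_k})$, and $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ ranges over $(0,1)^K$. We make one assumption throughout.

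**Assumption 1.** Each category has $n\ge2$ independent observations, so that the event counts $Y_k\sim\mathrm{Bin}(n,\pi_k)$ are independent.

An estimator is any function $\boldsymbol\delta$ of the table $\mathbf Y=(Y_1,\dots,Y_K)$ with values in $[0,1]^K$. Its MSE is $\mathrm{MSE}(\boldsymbol\delta,\boldsymbol\pi)=E\|\boldsymbol\delta-\boldsymbol\pi\|^2$. The MLE is $\hat\pi_k=Y_k/n$. Its MSE and an unbiased estimate of that MSE are
$$R_0(\boldsymbol\pi)=\sum_{k=1}^K\frac{\pi_k(1-\pi_k)}n,\qquad V=\sum_{k=1}^KV_k,\quad V_k=\frac{\hat\pi_k(1-\hat\pi_k)}{n-1}.$$

Define
$$\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi)=1-\frac{\mathrm{MSE}(\boldsymbol\delta,\boldsymbol\pi)}{R_0(\boldsymbol\pi)},\qquad
\mathrm{price}(\boldsymbol\delta)=\sup_{\boldsymbol\pi\in(0,1)^K}\frac{\mathrm{MSE}(\boldsymbol\delta,\boldsymbol\pi)}{R_0(\boldsymbol\pi)}-1.$$
These correspond to the relative performance and the maximal relative risk used by Blagus and Goeman (2020). The *least price* of a gain $\gamma$ at a point $\boldsymbol\pi^\circ$ is
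$$\varepsilon^*_{n,K}(\gamma,\boldsymbol\pi^\circ)=\inf\{\mathrm{price}(\boldsymbol\delta):\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge\gamma\}.$$
The point $\boldsymbol\pi^\circ$ plays the role of a shrinkage target, and the estimator may depend on it.

We call category $k$ *mixed* if $0<Y_k<n$, and *separated* otherwise. Let $S$ be the number of mixed categories, and $S_{-k}$ the number of mixed categories other than $k$.

## 3 | A SAFEGUARDED RIDGE ESTIMATOR

Let $K\ge2$. We consider estimators of the form
$$\frac{Y_k+4\lambda_kt_k}{n+4\lambda_k}=\hat\pi_k+w_k(t_k-\hat\pi_k),\qquad w_k=\frac{4\lambda_k}{n+4\lambda_k},\tag{1}$$
with one of two targets:

- a *fixed target* $\mathbf t\in[0,1]^K$, for which we set $\kappa=1$;
- the *common mean* $t_k=K^{-1}\sum_j\hat\pi_j$, for which we set $\kappa=1-1/K$.

Write $\hat{\boldsymbol\pi}(\lambda)$ for (1) with a constant penalty $\lambda_k=\lambda$. The target $1/2$ gives Estimator 1 of Blagus and Goeman (2020), and the common mean gives their Estimator 3. For every $\lambda>0$ the price of $\hat{\boldsymbol\pi}(\lambda)$ is infinite, because its bias does not vanish at some corner of the cube.

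We choose $\lambda_k$ from the categories other than $k$. Put
$$U=\kappa V,\qquad U_{-k}=\kappa(V-V_k),\qquad Q=\sum_j(\hat\pi_j-t_j)^2.$$
Let $Q_{-k}$ be the same sum of squares for the table without category $k$, with the common mean recomputed if it is the target. The natural estimate of the best weight is $\min(1,U/Q)$. We use the following cautious version of it:
$$c_k=\frac{A\{U_{-k}+1/(2n)\}}{1+\max(Q_{-k},U_{-k})},\qquad A(x)=\frac{x^2}{x+5}.$$
For a tolerance $\varepsilon\in(0,1)$, the *safeguarded ridge estimator* $\tilde{\boldsymbol\pi}_\varepsilon$ is (1) with
$$w_k=\chi(S_{-k})\,c_k,\qquad \chi(s)=\begin{cases}0,&s\le0,\\ \varepsilon^{2^{-s}},&s\ge1.\end{cases}\tag{2}$$
The proof below shows that $0\le w_k<1$, so these weights correspond to finite penalties.

**Theorem 1.** *Let $n\ge2$, $K\ge2$ and $0<\varepsilon\le e^{-2}$. For either target and every $\boldsymbol\pi$,*
$$\mathrm{MSE}(\tilde{\boldsymbol\pi}_\varepsilon,\boldsymbol\pi)\le(1+\varepsilon)R_0(\boldsymbol\pi)\tag{3}$$
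*and*
$$\mathrm{MSE}(\tilde{\boldsymbol\pi}_\varepsilon,\boldsymbol\pi)\le\inf_{\lambda\ge0}\mathrm{MSE}(\hat{\boldsymbol\pi}(\lambda),\boldsymbol\pi)+12+\frac{1+\log_2\log(1/\varepsilon)}n.\tag{4}$$

*Remark 1.* The guarantee (3) holds however rare the events are. The remainder in (4) does not depend on $K$, whereas $R_0$ is of order $K/n$ for moderate probabilities. Thus (4) is informative when $K$ is large compared with $n$. The tolerance has little effect on it: for $\varepsilon=10^{-100}$ the last term is below $9/n$.

Allowing the penalty to differ between categories can be essential.

**Proposition 1.** *Let $n\ge3$ be odd. Let $\boldsymbol\delta$ have the form (1) with target $1/2$ and one penalty $\lambda(\mathbf Y)\in[0,\infty]$ for all categories, chosen from the data by any rule. If $\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge\gamma>0$, then*
$$\mathrm{price}(\boldsymbol\delta)\ge\gamma\sqrt{R_0(\boldsymbol\pi^\circ)/K}\;(12nK)^{-nK}.$$

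For fixed odd $n$, no such rule can reach the doubly exponential prices of Section 5.

## 4 | WHERE THE MLE CANNOT BE CHANGED

The factor $\varepsilon^{2^{-s}}$ in (2) switches shrinkage off when few categories are mixed. Every estimator with a small price has to do the same.

**Theorem 2.** *Let $0<\varepsilon<1$ and $T=\log(8n/\varepsilon)$, and assume that $nT\varepsilon\le1$. If $\mathrm{price}(\boldsymbol\delta)\le\varepsilon$, then on every table with $s$ mixed categories*
$$\|\boldsymbol\delta-\hat{\boldsymbol\pi}\|^2\le4s^2(nT)^{s-2}\,(nT\varepsilon)^{2^{1-s}}.$$

*Remark 2.* The bound does not depend on $K$. Letting $\varepsilon\to0$ recovers the admissibility of the MLE. Under either target, the estimator (2) shows that the exponent $2^{1-s}$ of $\varepsilon$ cannot be increased for $1\le s<K$.

The proof combines the divergence argument of Olkin and Sobel (1979) with an induction over the faces of the parameter cube, as in the stepwise arguments of Johnson (1971) and Brown (1981). Its new feature is a bound on the error passed from one face to the next. Repeated square roots arise in a similar way in error bounds for degenerate convex systems (Sturm, 2000).

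## 5 | THE LEAST PRICE OF A GAIN

We begin with a fixed number of large categories. Let $v_k=\pi_k^\circ(1-\pi_k^\circ)$, and let $\mathbf X$ have independent $N(0,1/v_k)$ coordinates. For $K\ge3$, define
$$\gamma_{\rm JS}(\boldsymbol\pi^\circ)=\frac{(K-2)^2\,E\|\mathbf X\|^{-2}}{\sum_kv_k}.$$
If the $v_k$ are equal, this is $1-2/K$, the gain of the James–Stein estimator at its target. Otherwise it is the gain of the version for unequal variances (see Berger, 1976).

**Theorem 3.** *Fix $K$, $\boldsymbol\pi^\circ\in(0,1)^K$ and $\gamma>0$.*

*(i) Let $K\ge3$ and $\gamma<\gamma_{\rm JS}(\boldsymbol\pi^\circ)$. There are positive constants $c$ and $C$, depending only on $K$, $\boldsymbol\pi^\circ$ and $\gamma$, such that for all sufficiently large $n$*
$$c\,r_n\le\varepsilon^*_{n,K}(\gamma,\boldsymbol\pi^\circ)\le C\,r_n,\qquad r_n=\frac{(n\log^2n)^{-(K-2)2^{K-2}}}{n\log n}.$$
*The lower bound holds for every $\gamma>0$.*

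*(ii) Let $K\le2$. Then $\varepsilon^*_{n,K}(\gamma,\boldsymbol\pi^\circ)\ge c$ for all $n$, where $c>0$ depends only on $\gamma$ and on a positive lower bound for the $v_k$.*

Admissibility treats all values of $K$ alike, but Stein's threshold at three dimensions reappears in the price. Beyond that threshold, each additional category more than doubles the exponent of $n$.

*Remark 3.* The estimator that attains the upper bound is explicit, but it is not of the form (1). It applies a tapered James–Stein correction on a discrete logit scale when all categories are mixed. On the other tables it applies successively smaller corrections, each of which pays for the one before it. The scale consists of harmonic sums, as in improved estimators of Poisson means (Hudson, 1978; Hwang, 1982).

We now turn to many small categories. Under $\boldsymbol\pi^\circ$, the mean and variance of $S$ are
$$\mu=\sum_k\psi_k,\qquad\sigma^2=\sum_k\psi_k(1-\psi_k),\qquad\psi_k=1-(\pi_k^\circ)^n-(1-\pi_k^\circ)^n.$$
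Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Fix $n\ge2$, $\gamma\in(0,1)$ and $\zeta\in(0,1/2)$. As $K\to\infty$, uniformly over $\boldsymbol\pi^\circ\in[\zeta,1-\zeta]^K$,*
$$\log_2\log\frac1{\varepsilon^*_{n,K}(\gamma,\boldsymbol\pi^\circ)}=\mu-\sigma\,\Phi^{-1}(\gamma)+O(\log K).$$
*The safeguarded ridge estimator with target $\boldsymbol\pi^\circ$ and a suitable tolerance attains this value, up to the $O(\log K)$ term. If the coordinates of $\boldsymbol\pi^\circ$ are equal, so does the estimator that shrinks toward the common mean.*

The largest gain available at price $\varepsilon$ is thus essentially the probability that more than $\log_2\log(1/\varepsilon)$ categories are mixed.

## 6 | INDIVIDUAL CATEGORIES

Blagus and Goeman (2020) showed that a sufficiently small penalty also improves the MSE of each category at a given parameter. One might therefore hope for a small price in each category separately. This is not possible.

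**Corollary 1.** *For every $\gamma>0$ and $\zeta\in(0,1/2)$ there is a $c>0$, not depending on $n$ or $K$, with the following property. If $\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge\gamma$ for some $\boldsymbol\pi^\circ\in[\zeta,1-\zeta]^K$, then*
$$\max_k\ \sup_{\boldsymbol\pi}\frac{E(\delta_k-\pi_k)^2}{E(\hat\pi_k-\pi_k)^2}\ge1+c.$$

In particular, a fixed gain cannot be combined with a vanishing price for all positive semidefinite quadratic losses at once.

## 7 | A NUMERICAL EXAMPLE

The constants in Theorem 1 are conservative. For $n=2$, the construction can be refined by hand. Take $K=40$, and estimate $\pi_k$ by $d_S$, $1/2$ or $1-d_S$ according as $Y_k=0$, $1$ or $2$. This is a ridge estimator with target $1/2$ and one data-dependent penalty. Equation (A3), with $w_k=2d_{S_{-k}}$, gives
$$\mathrm{MSE}-R_0=E\{(40-S)d_S^2-Sd_{S-1}\},\qquad R_0=E(S)/4.\tag{5}$$

Let $d_s=1/2$ for $s\ge20$, and $d_s=s/\{2(40-s)\}$ for $12\le s\le20$. Continue downward by $d_{s-1}=(40-s)d_s^2/s$ for $s=12,\dots,2$, and set $d_0=0$. Some rounded values are:

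| $s$ | 12 | 11 | 10 | 9 | 7 | 4 | 1 |
|---|---|---|---|---|---|---|---|
| $d_s$ | 0.214 | 0.107 | 0.030 | 0.0027 | $2.7\cdot10^{-9}$ | $3.2\cdot10^{-64}$ | $2.0\cdot10^{-501}$ |

The expression in braces in (5) is positive only when $S=1$. The price is therefore at most $156\,d_1^2<10^{-998}$.

At $\boldsymbol\pi=(1/2,\dots,1/2)$, we have $S\sim\mathrm{Bin}(40,1/2)$, and the loss is $(40-S)(1/2-d_S)^2$. This is at most $(20-S)_+^2/20$ when $S\ge12$, and at most 10 otherwise. Since $E(20-S)_+^2=5$, and $P(S\le11)<0.018$ by Hoeffding's inequality, the MSE is below $0.43$. The MSE of the MLE is 5.

With 80 observations, the estimator thus removes more than 91% of the MSE at the target, and nowhere increases the MSE by a factor greater than $1+10^{-998}$.

## 8 | CONCLUSIONS

The MLE of several event probabilities cannot be improved uniformly, but its worst-case advantage can be extremely small. For categories of equal size, we found the order of this advantage when the categories are large, and the first two terms of its double logarithm when they are numerous.

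The results also show that the imbalance between gains and losses seen by Blagus and Goeman (2020) is not inherent in estimating the penalty. With many categories, the penalty can be estimated so that nearly all of the oracle improvement is kept while the relative loss stays below a prescribed level. For this, shrinkage must be switched off when only a few categories are mixed. An analyst who wants finite coefficients under complete separation therefore cannot also have a bounded relative MSE for the probabilities.

We have not treated unequal category sizes or continuous predictors. The least price also remains undetermined when $n$ and $K$ grow together, and, for fixed $K$, for gains of $\gamma_{\rm JS}$ or more. A remainder of order $1/n$ in place of the constant in (4) would be useful in practice.

## APPENDIX: PROOFS

Write $\mathbf g=\boldsymbol\delta-\hat{\boldsymbol\pi}$ and $q(\boldsymbol\pi)=E\|\mathbf g\|^2$. Then
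$$\Delta(\boldsymbol\pi):=\mathrm{MSE}(\boldsymbol\delta,\boldsymbol\pi)-R_0(\boldsymbol\pi)=q(\boldsymbol\pi)+2\sum_kE\{g_k(\hat\pi_k-\pi_k)\}.\tag{A1}$$
All terms are polynomials in $\boldsymbol\pi$. If the price is at most $\varepsilon$, then $\Delta\le\varepsilon R_0$ therefore holds on the closed cube $[0,1]^K$. At the corners this gives $q=0$, so $\mathbf g=\mathbf 0$ on every table with $S=0$.

The Cauchy–Schwarz inequality gives $\Delta\ge-2\sqrt{qR_0}$. Hence, for $\gamma>0$,
$$\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge\gamma\quad\Longrightarrow\quad q(\boldsymbol\pi^\circ)\ge\gamma^2R_0(\boldsymbol\pi^\circ)/4.\tag{A2}$$

### A.1 | The ridge estimators

*Proof of Theorem 1.* Put $u_k=\kappa V_k$. For both targets, $t_k-\hat\pi_k$ equals $-\kappa\hat\pi_k$ plus a function of the other categories. Whenever $w_k$ does not depend on $Y_k$, (A1) therefore gives
$$\Delta=E(D),\qquad D=\sum_k\{w_k^2(t_k-\hat\pi_k)^2-2w_ku_k\}.\tag{A3}$$
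Let $G=\max_{0\le w\le1}(2wU-w^2Q)$. Applying (A3) with constant weights shows that
$$\inf_\lambda\mathrm{MSE}(\hat{\boldsymbol\pi}(\lambda),\boldsymbol\pi)\ge R_0-E(G).\tag{A4}$$

*Step 1: the weights $c_k$.* Consider a table with $S\ge1$. Put $\tau=1/(2n)$, $W=\max(Q,U)$ and $M=\max(U,\tau)$. We have $u_k\le\tau\le1/4$. A mixed category has $V_k\ge n^{-2}$, so $U\ge2\tau^2$. For both targets, $Q-1\le Q_{-k}\le Q$. Since $A$ is increasing,
$$\frac{A(M)}{W+1}\le c_k\le\frac{A(U+\tau)}{\max(W,1)}.\tag{A5}$$
Using $(U+\tau)^2\le U(U+1)$, we obtain
$$A(U+\tau)\le\frac{U(U+1)}{U+5}\le U,\qquad\frac{A(U+\tau)}{A(M)}\le\Big(1+\frac\tau M\Big)^2\le1+\frac{3\tau}M.$$
In particular $c_k\le U/W\le1$. Moreover $(U+1)(1+3\tau/M)\le U+5$, so multiplying the two bounds gives $A(U+\tau)^2\le UA(M)$.

Let $D^*$ be the expression $D$ in (A3) with $c_k$ in place of $w_k$. By (A5),
$$D^*\le\frac{UA(M)}{\max(W,1)}-\frac{2UA(M)}{W+1}\le0.$$
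The maximum defining $G$ is attained at $w^*=U/W$. Since $c_k\le w^*$ and $A(M)\ge U-5$, we also have
$$D^*\le(w^*)^2Q-\frac{2U(U-5)}{W+1}=-G+\frac{2U(w^*+5)}{W+1}\le-G+12.$$
Thus $D^*\le-(G-12)_+$.

*Step 2: the safeguard.* A mixed category has $w_k=\chi(S-1)c_k$. A separated category has $w_k=\chi(S)c_k$ and $u_k=0$.

If $S\ge2$, then $\chi(S-1)^2\le\chi(S)^2=\chi(S-1)$, so $D\le\chi(S-1)D^*$. If $S=1$, then $D\le\varepsilon(w^*)^2Q\le\varepsilon V$. If $S=0$, then $D=0$. On every table, therefore,
$$D\le-\chi(S-1)(G-12)_++\varepsilon V\,1\{S=1\}.\tag{A6}$$
Taking expectations proves (3).

*Step 3: the oracle inequality.* Let $m=\log_2\log(1/\varepsilon)\ge1$. We have $0\le G\le2U\le S/n$. For $S\ge2$, we have $1-\chi(S-1)\le\min(1,2^{m+1-S})$, and (A6) yields
$$D+G\le12+\frac Sn\min(1,2^{m+1-S})\le12+\frac{m+1}n.$$
The last step uses that $x2^{-x}$ decreases for $x\ge2$. For $S\le1$, we have $D+G\le3/4$. Taking expectations and using (A4) proves (4). □

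*Proof of Proposition 1.* Let the price be at most $\varepsilon$, where $0<\varepsilon<\infty$, and let $w(\mathbf Y)\in[0,1]$ be the common weight. Then $w=0$ when $S=0$. Give the $\pi_k$ independent uniform priors on $\{\eta,1-\eta\}$, with $\eta=1/(12nK)$.

If $Y_k<n/2$, the posterior probability of $1-\eta$ is at most $\eta$, so $E(\pi_k\mid\mathbf Y)\le2\eta$. If also $Y_k\ge1$, then $\hat\pi_k(1/2-\hat\pi_k)\ge1/(6n)$. The case $Y_k>n/2$ is symmetric, and $Y_k=n/2$ cannot occur. For $S\ge1$, it follows that
$$\sum_k(\tfrac12-\hat\pi_k)\{\hat\pi_k-E(\pi_k\mid\mathbf Y)\}\ge\frac1{6n}-K\eta=\frac1{12n}.$$

Each table has marginal probability at least $\eta^{nK}$. Averaging (A1) over the prior gives
$$\frac{\eta^{nK}\max w}{6n}\le\frac{\varepsilon K\eta}n,$$
so $\max w\le\varepsilon\eta^{-nK}$. Finally $q\le K(\max w)^2/4$, and (A2) completes the proof. □

### A.2 | Lower bounds

Let $\mathbf b(\boldsymbol\pi)=E(\mathbf g)$, so that $\|\mathbf b\|^2\le q$. Differentiating the binomial probabilities in (A1) shows that an estimator with price at most $\varepsilon$ satisfies
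$$q+\frac2n\sum_k\pi_k(1-\pi_k)\frac{\partial b_k}{\partial\pi_k}\le\frac\varepsilon n\sum_k\pi_k(1-\pi_k)\qquad\text{on }[0,1]^K.\tag{A7}$$
For $0<\pi_k<1$, we have $\pi_k(1-\pi_k)\,\partial/\partial\pi_k=\partial/\partial\theta_k$.

A $j$-dimensional face of the cube has $j$ free coordinates, the others being fixed at 0 or 1. The *average over a face* will mean the uniform average over $\theta_k\in[-T,T]$ in its free coordinates. Let $\bar q_j$ be the largest average of $q$ over a $j$-dimensional face.

**Lemma 1.** *Under the conditions of Theorem 2,*
$$\bar q_j\le4j^2(nT)^{-2}(nT\varepsilon)^{2^{1-j}},\qquad j=0,\dots,K.$$

*Proof.* We know that $\bar q_0=0$. Average (A7) over a face of dimension $j\ge1$. Only the free coordinates contribute to the sums. The right-hand side has average at most $j\varepsilon/(2nT)$.

For a free coordinate $k$, integrating $\partial b_k/\partial\theta_k$ leaves the values of $b_k$ at $\theta_k=\pm T$, divided by $2T$. Since $|g_k|\le1$, replacing $\theta_k=-T$ by $\pi_k=0$ changes $b_k$ by at most $2P(Y_k\ne0)\le2ne^{-T}=\varepsilon/4$. The same holds at the other end. On each resulting face of dimension $j-1$, the average of $|b_k|$ is at most $\bar q_{j-1}^{1/2}$. Therefore
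$$\bar q_j\le\frac{2j}{nT}\Big(\bar q_{j-1}^{1/2}+\frac\varepsilon4\Big)+\frac{j\varepsilon}{2nT}=\frac j{nT}\big(2\bar q_{j-1}^{1/2}+\varepsilon\big).$$
With $z=nT\varepsilon\le1$, induction gives
$$(nT)^2\bar q_j\le j\{4(j-1)z^{2^{1-j}}+z\}\le4j^2z^{2^{1-j}}.\qquad\square$$

*Proof of Theorem 2.* For $0<y<n$,
$$\int_{\mathbb R}P_{\theta_k}(Y_k=y)\,d\theta_k=\frac n{y(n-y)}\ge\frac4n.$$
The integrand is at most $ne^{-|\theta_k|}$, so the region $|\theta_k|>T$ contributes at most $\varepsilon/4\le1/n$. Its average over $[-T,T]$ is thus at least $1/(nT)$.

Given a table $\mathbf y$ with $s$ mixed categories, take the face on which these coordinates are free and the others equal $y_k/n$. The average probability of $\mathbf y$ over this face is at least $(nT)^{-s}$. Hence $\|\mathbf g(\mathbf y)\|^2\le(nT)^s\bar q_s$, and Lemma 1 applies. □

Let $\boldsymbol\theta^\circ$ be the vector of logits of $\boldsymbol\pi^\circ$.

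**Lemma 2.** *If $\mathrm{gain}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge\gamma>0$, then*
$$\int_{\|\boldsymbol\theta-\boldsymbol\theta^\circ\|_\infty\le n^{-1/2}}q\,d\boldsymbol\theta\ge c_0\,n^{-1-K/2},\qquad c_0=2^{K-2}e^{-K/8}\gamma^2\sum_kv_k.$$

*Proof.* The Hessian of the log-likelihood in $\boldsymbol\theta$ is bounded below by $-(n/4)\mathbf I$. For $\|\mathbf h\|_\infty\le n^{-1/2}$, the inequality of arithmetic and geometric means gives
$$\tfrac12\{P_{\boldsymbol\theta^\circ+\mathbf h}(\mathbf y)+P_{\boldsymbol\theta^\circ-\mathbf h}(\mathbf y)\}\ge e^{-n\|\mathbf h\|^2/8}P_{\boldsymbol\theta^\circ}(\mathbf y)\ge e^{-K/8}P_{\boldsymbol\theta^\circ}(\mathbf y).$$
Multiply by $\|\mathbf g(\mathbf y)\|^2$, sum over $\mathbf y$, integrate over $\mathbf h$, and use (A2). □

*Proof of the lower bound in Theorem 3(i).* Fix $c\in(0,1)$, and suppose that an estimator has gain at least $\gamma$ and price at most $\varepsilon=cr_n$. For large $n$ we have $nT\varepsilon\le1$ and $\log n\le T\le C_K\log n$, where $C_K$ depends only on $K$. The box in Lemma 2 is then contained in $[-T,T]^K$. Lemmas 1 and 2 give
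$$c_0n^{-1-K/2}\le(2T)^K\bar q_K\le C_K'\,\frac{(\log n)^{K-2}}{n^2}\,c^{2^{1-K}}(n\log^2n)^{-(K-2)/2}=C_K'\,c^{2^{1-K}}n^{-1-K/2}.$$
This is impossible if $c$ is small enough. □

*Proof of Theorem 3(ii).* We use a cutoff argument of the kind familiar from the Gaussian problem (Brown, 1971). Let an estimator have gain at least $\gamma$ and price at most $\varepsilon$, where $\varepsilon>0$. Multiply (A7) by $h^2$, where $h(\boldsymbol\theta)$ is Lipschitz with compact support, and integrate by parts. Since
$$\frac4n|h|\,\|\nabla h\|\,\|\mathbf b\|\le\frac12h^2q+\frac8{n^2}\|\nabla h\|^2,$$
we obtain
$$\int h^2q\le\frac{\varepsilon K}{2n}\int h^2+\frac{16}{n^2}\int\|\nabla h\|^2.$$

Take $h(\boldsymbol\theta)=h_R\{\sqrt n(\boldsymbol\theta-\boldsymbol\theta^\circ)\}$. Here $h_R(\mathbf x)$ equals 1 for $\|\mathbf x\|\le2$, equals 0 for $\|\mathbf x\|\ge R$, and equals $\log(R/\|\mathbf x\|)/\log(R/2)$ in between. Lemma 2 gives
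$$c_0\le\varepsilon\int h_R^2+16\int\|\nabla h_R\|^2.$$
For $K\le2$, the last integral tends to zero as $R\to\infty$. Choosing $R$ so that the last term is at most $c_0/2$ bounds $\varepsilon$ from below, independently of $n$. □

*Proof of Corollary 1.* Some category $k$ has a relative gain of at least $\gamma$ at $\boldsymbol\pi^\circ$. Fix the other probabilities at their values in $\boldsymbol\pi^\circ$, and replace $\delta_k$ by $E(\delta_k\mid Y_k)$. This is an estimator for a single category. By Jensen's inequality, its MSE is no larger than that of $\delta_k$ at any $\pi_k$. Apply Theorem 3(ii) with $K=1$. □

### A.3 | The upper bound for large categories

We need a binomial identity of the type studied by Hudson (1978). Let $\mathbf e_k$ be the $k$th unit vector. Terms with a zero coefficient are omitted.

**Lemma 3.** *Let $f_k$ be a real function on the tables with $y_k\le n-1$, and put*
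$$g_k(\mathbf Y)=(1-\hat\pi_k)f_k(\mathbf Y)+\hat\pi_kf_k(\mathbf Y-\mathbf e_k).$$
*For $\hat{\boldsymbol\pi}+\mathbf g$ we have $\Delta=E(D)$, where*
$$D=\|\mathbf g\|^2+2\sum_k\hat\pi_k(1-\hat\pi_k)\{f_k(\mathbf Y)-f_k(\mathbf Y-\mathbf e_k)\}.$$

*Proof.* Let $Z$ be the last binary observation in category $k$. Given $\mathbf Y$, it is Bernoulli with mean $\hat\pi_k$, so $g_k=E\{f_k(\mathbf Y-Z\mathbf e_k)\mid\mathbf Y\}$. Since $Z$ is independent of $\mathbf Y-Z\mathbf e_k$,
$$\pi_kE(g_k)=E\{Zf_k(\mathbf Y-Z\mathbf e_k)\}=E\{\hat\pi_kf_k(\mathbf Y-\mathbf e_k)\}.$$
Substitute this in (A1). □

*Proof of the upper bound in Theorem 3(i).* We construct functions $f_k$ for Lemma 3. Truncating the resulting estimator to $[0,1]^K$ can only reduce its MSE.

*Step 1: a vector field.* For $a>0$ and $\mathbf x\in\mathbb R^K$, put
$$\rho=\|\mathbf x\|^2+a,\qquad u=(a\rho)^{(K-2)/2},\qquad\boldsymbol\Gamma(\mathbf x)=-\frac{(K-2)\mathbf x}{\rho(1+u)},\qquad\omega(\mathbf x)=\frac{(K-2)^2}{\rho(1+u)^2}.$$
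Then $\|\boldsymbol\Gamma\|^2\le\omega$, and
$$\operatorname{div}\boldsymbol\Gamma=-\frac{K-2}{\rho(1+u)}\Big[K-\frac{\|\mathbf x\|^2}\rho\Big\{2+\frac{(K-2)u}{1+u}\Big\}\Big]\le-\omega.\tag{A8}$$
Differentiation also gives
$$\|\nabla\boldsymbol\Gamma\|\le C_K\sqrt{\omega/\rho},\qquad\|\nabla\log\omega\|\le C_K/\sqrt\rho.\tag{A9}$$

As $a\downarrow0$, $E\,\omega(\mathbf X)$ increases to $(K-2)^2E\|\mathbf X\|^{-2}$. We can therefore fix $a$ such that
$$E\,\omega(\mathbf X)>\gamma\sum_kv_k.\tag{A10}$$
From now on, constants may depend on $a$, $K$ and $\boldsymbol\pi^\circ$. Let $\boldsymbol\Gamma_n(\boldsymbol\theta)=\sqrt n\,\boldsymbol\Gamma\{\sqrt n(\boldsymbol\theta-\boldsymbol\theta^\circ)\}$.

*Step 2: a grid.* Let $H_j=\sum_{i=1}^j1/i$, with $H_0=0$. Put $L=H_{n-1}$ and
$$\varphi(y)=H_y-H_{n-1-y},\qquad y=0,\dots,n-1.$$
This function increases from $-L$ to $L$. For $0<y<n$, the interval $I(y)=[\varphi(y-1),\varphi(y)]$ has length
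$$|I(y)|=\frac1y+\frac1{n-y},\qquad\text{so that}\qquad\frac yn\Big(1-\frac yn\Big)|I(y)|=\frac1n.\tag{A11}$$
It contains $\log\{y/(n-y)\}$, because Euler's constant lies between $H_{j-1}-\log j$ and $H_j-\log j$ for all $j\ge1$.

Let $B$ be the maximum of $\|\boldsymbol\Gamma_n\|$ on the boundary of $[-L,L]^K$, and put $\xi=KLB$. Since $\|\boldsymbol\Gamma(\mathbf x)\|\le C\|\mathbf x\|^{1-K}$, for large $n$ we have
$$\xi\le C(nL^2)^{-(K-2)/2}\le\tfrac12.\tag{A12}$$
Define
$$\alpha_s=\frac{\xi^{2^{K-1-s}}}{KL^2},\qquad s=0,\dots,K-1.$$
These numbers increase with $s$ and satisfy $L\alpha_{K-1}=B$ and $\alpha_{s-1}=KL^2\alpha_s^2$.

*Step 3: the estimator.* Define $f_k(\mathbf y)$ according to the value of $S_{-k}$.

- If $S_{-k}=K-1$, let $nf_k(\mathbf y)$ be the average of the $k$th component of $\boldsymbol\Gamma_n$ over the set where $\theta_k=\varphi(y_k)$ and $\theta_j\in I(y_j)$ for $j\ne k$.
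- If $1\le S_{-k}\le K-2$, let $nf_k(\mathbf y)=-\alpha_{S_{-k}}\varphi(y_k)$.
- If $S_{-k}=0$, let $nf_k(\mathbf y)=-\alpha_0\big[\varphi(y_k)-L\{2y_k/(n-1)-1\}\big]$.

We now bound the quantity $D$ of Lemma 3 on every table.

*Step 4: tables with $S=K$.* The values $nf_k(\mathbf y)$ and $nf_k(\mathbf y-\mathbf e_k)$ are averages over opposite sides of the cell $\mathcal C=\prod_kI(y_k)$. By (A11) and the fundamental theorem of calculus,
$$n^2D=\|n\mathbf g\|^2+\frac2{|\mathcal C|}\int_{\mathcal C}\operatorname{div}\boldsymbol\Gamma_n\,d\boldsymbol\theta.\tag{A13}$$

The rescaled cell $\sqrt n(\mathcal C-\boldsymbol\theta^\circ)$ contains $\hat{\mathbf x}=\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta^\circ)$, where $\hat{\boldsymbol\theta}$ is the vector of empirical logits. Its diameter is $o\{\rho(\hat{\mathbf x})^{1/2}\}$, uniformly over these tables. Indeed, if $\min(y_k,n-y_k)\ge n^{3/4}$ for all $k$, the diameter is $O(n^{-1/4})$, while $\rho\ge a$. Otherwise the diameter is $O(\sqrt n)$, while $\|\hat{\mathbf x}\|\ge\sqrt n(\log n)/5$ for large $n$.

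The function $\sqrt\rho$ is 1-Lipschitz. Thus (A9) implies that, uniformly on the rescaled cell,
$$\omega=\{1+o(1)\}\,\omega(\hat{\mathbf x}),\qquad\|\boldsymbol\Gamma-\boldsymbol\Gamma(\hat{\mathbf x})\|=o\{\omega(\hat{\mathbf x})^{1/2}\}.$$
Each $\sqrt n\,g_k$ is an average of values of the $k$th component of $\boldsymbol\Gamma$ on that cell. Hence $n\|\mathbf g\|^2\le\{1+o(1)\}\omega(\hat{\mathbf x})$. Combining this with (A8) and (A13) gives, uniformly,
$$nD\le-\{1-o(1)\}\,\omega(\hat{\mathbf x}).\tag{A14}$$
In particular, $D\le0$ on all these tables once $n$ is large.

*Step 5: tables with $S=s$, where $2\le s\le K-1$.* Every category has $|ng_k|\le L\alpha_s$. For the separated category in the case $s=K-1$, this follows from $B=L\alpha_{K-1}$. By (A11), each mixed category contributes $-2\alpha_{s-1}/n^2$ to the second term of $D$. Therefore
$$n^2D\le KL^2\alpha_s^2-2s\alpha_{s-1}=(1-2s)\alpha_{s-1}\le0.$$

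*Step 6: tables with $S\le1$.* If $S=0$, then $\mathbf g=\mathbf 0$ and $D=0$, because the last formula in Step 3 vanishes at $y_k=0$ and at $y_k=n-1$.

If $S=1$, the separated categories have $|ng_k|\le L\alpha_1$, and the mixed category has $|ng_k|\le2L\alpha_0$. Hence
$$D\le\frac{KL^2\alpha_1^2+4L^2\alpha_0^2-2\alpha_0}{n^2}+\frac{4L\alpha_0}nV\le\frac{4L\alpha_0}nV.$$
Here we used $KL^2\alpha_1^2=\alpha_0$ and $4L^2\alpha_0\le1$.

*Step 7: price and gain.* For large $n$, Steps 4–6 show that $D\le(4L\alpha_0/n)V$ on every table. By (A12), and since $L\sim\log n$, the price is at most
$$\frac{4L\alpha_0}n=\frac{4\,\xi^{2^{K-1}}}{KnL}\le C\,r_n.$$

Under $\boldsymbol\pi^\circ$, we have $P(S=K)\to1$, and $\hat{\mathbf x}$ converges in distribution to $\mathbf X$. The function $\omega$ is bounded and continuous. By (A14) and Steps 5 and 6,
$$\limsup_{n\to\infty}n\Delta(\boldsymbol\pi^\circ)\le-E\,\omega(\mathbf X).$$
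Since $nR_0(\boldsymbol\pi^\circ)=\sum_kv_k$, (A10) shows that the gain exceeds $\gamma$ for large $n$. □

### A.4 | Many categories

*Proof of Theorem 4.* Probabilities are taken under $\boldsymbol\pi^\circ$, constants depend only on $n$, $\gamma$ and $\zeta$, and $K$ is large. The quantities $R_0$, $\mu$ and $\sigma^2$ are all of order $K$.

Put $s_\gamma=\mu-\sigma\Phi^{-1}(\gamma)$. Since $S$ is a sum of independent indicators, the Berry–Esseen theorem gives $P(S>x)=\Phi\{(\mu-x)/\sigma\}+O(K^{-1/2})$, uniformly in $x$. Consequently,
$$P(S>s_\gamma-\log K)\ge\gamma+\frac{c\log K}{\sqrt K},\qquad P(S>s_\gamma+\log K)\le\gamma-\frac{c\log K}{\sqrt K}.\tag{A15}$$

*Attainability.* Let $m=s_\gamma-\log K-1-\log_2K$ and $\varepsilon=\exp(-2^m)$. Take $\tilde{\boldsymbol\pi}_\varepsilon$ with target $\boldsymbol\pi^\circ$. By Theorem 1, its price is at most $\varepsilon$.

Put $N=2V-\|\hat{\boldsymbol\pi}-\boldsymbol\pi^\circ\|^2$. Choosing $w=1$ in the definition of $G$ shows that $G\ge N-1$. This bound also holds for the common mean when the $\pi_k^\circ$ are equal, since then $Q\le\|\hat{\boldsymbol\pi}-\boldsymbol\pi^\circ\|^2$ and $U\ge V-1/4$.

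The variable $N$ is a sum of $K$ independent bounded terms and has mean $R_0$. Thus (A6) gives
$$-\Delta\ge E\{\chi(S-1)(N-13)\}-1\ge R_0\,E\chi(S-1)-C\sqrt K.$$
On the event $S>s_\gamma-\log K$, we have $\chi(S-1)\ge1-1/K$. By (A15), the gain is at least $\gamma$. Hence $\varepsilon^*_{n,K}\le\exp(-2^m)$.

*Necessity.* Now let $m=s_\gamma+\log K+3\log_2(2K)$, so that $m\le2K$. Suppose that $\boldsymbol\delta$ has price at most $\varepsilon=\exp(-2^m)$. Then $T\le2^{m+1}$ and $nT\varepsilon\le\sqrt\varepsilon$.

On the event $\mathcal A=\{S\le s_\gamma+\log K\}$, we have $S\le m-3\log_2m$. There, Theorem 2 gives
$$\|\mathbf g\|^2\le\exp(Cm^2-2^{m-S})\le\exp(Cm^2-m^3)\le1.$$
The variable $\|\hat{\boldsymbol\pi}-\boldsymbol\pi^\circ\|^2$ has mean $R_0$ and variance at most $K$. Therefore
$$\mathrm{MSE}(\boldsymbol\delta,\boldsymbol\pi^\circ)\ge E\big[1_{\mathcal A}\{\|\hat{\boldsymbol\pi}-\boldsymbol\pi^\circ\|^2-2\|\hat{\boldsymbol\pi}-\boldsymbol\pi^\circ\|\}\big]\ge R_0P(\mathcal A)-C\sqrt K.$$
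By (A15), this exceeds $(1-\gamma)R_0$. Hence $\varepsilon^*_{n,K}\ge\exp(-2^m)$.

Both choices of $m$ equal $s_\gamma+O(\log K)$, which proves the theorem. □
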